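# Anchored Swarm RL: Exact regret bounds and a minimax optimal clustering strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case ensemble regret of *Swarm RL*, a class of ensemble algorithms introduced by Chourasia. With $K$ heads and effective horizon $H=1/(1-\gamma)$, the regret at step $t$ is at most $K\rho_t$, where $\rho_t$ is explicit and of order $\min\{1,\sqrt{H\gamma^t}\}$. This bound holds on every run, is attained at every step, and sums to $(1+o(1))KH\ln H$. It replaces the original cluster-parameterized bound, which we show to be false, and answers the open question on net ensemble regret. For $K\ge2$, every rule that clusters heads by a minimum Set Cover has worst-case net regret $(1+o(1))KH\ln H$, however it breaks ties. One additional cluster removes the logarithm. The resulting algorithm, *Anchored Swarm RL*, has regret at most $K\min\{1,2\gamma^t\}$, which is exactly the minimax value of the class. With sampled updates, it inherits the error guarantees of ordinary Q-learning.

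## 1 Introduction

Ensemble methods such as Bootstrapped DQN [2] and Ensemble Voting [3] train several estimates of the Q-function, called heads. Chourasia [1] observed that a head need not back up its greedy action. It may use any action that it currently values at least as highly as its previous greedy action. Algorithms obeying this condition form the Swarm RL class. The freedom lets heads agree on a few actions, and *Optimal Swarm RL* uses as few as possible by solving a Set Cover problem.

The main theorem of [1] bounds the regret of one step by an expression that decays exponentially in the cluster sizes. This bound is the reason for calling Set Cover regret-optimal. It gives no rate in time, and an unparameterized bound on net regret is left as an open question. A later paper [4] studies other voting rules experimentally.

We find that the exponential bound is false and that the smallest committee can be a poor one. A head that approves a single action can impose it on heads that value it less. If the imposing head changes from state to state, the resulting losses accumulate along a path. They stop accumulating once the committee also contains the action with the highest mean value.

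We first fix notation and recall earlier bounds. We then prove a sharp convergence rate and the exact worst-case regret of the class, and determine the best regret available to minimum covers up to a factor $1-1/K$. Next we present Anchored Swarm RL and prove its minimax optimality. Finally we separate the two clustering strategies on an eight-state MDP. Proofs are in the appendices.

## 2 Background

### 2.1 Notation

Let $M=(S,A,T,R,\gamma)$ be a finite MDP with $0<\gamma<1$. As in [1], rewards lie in $[0,1-\gamma]$, and each head $i\in\mathcal K=\{1,\dots,K\}$ starts from a table $Q_0^{(i)}$ with entries in $[0,1]$. An *instance* is an MDP together with these tables. We write $(PV)(s,a)=\sum_{s'}T(s'|s,a)V(s')$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm.

Let $\Delta_{s,a}=V^*(s)-Q^*(s,a)$. If head $i$ uses policy $\pi_t^{(i)}$ at step $t$, the ensemble regret is

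$$\mathrm{Regret}_t(s)=\sum_{i\in\mathcal K}\Delta_{s,\pi_t^{(i)}(s)}.\tag{1}$$

The *net regret* along an arbitrary sequence of observed states is $\sum_t\mathrm{Regret}_t(s_t)$.

For a fixed MDP, (1) is the definition in [1]. For a random MDP, [1] first averages $\Delta_{s,a}$ over the prior, which can charge positive regret even to an optimal policy. We use the gaps of the realized MDP. Our upper bounds hold on every run, so they also hold in expectation under any prior and initialization.

Put

$$H=\frac1{1-\gamma},\qquad m=\max\{t\ge0:\gamma^t\ge1-\gamma\}.$$

Since $H-1\le1/\ln(1/\gamma)\le H$, we have $(H-1)\ln H-1<m\le H\ln H$. Asymptotic statements refer to $\gamma\to1$.

### 2.2 Set Cover

Suppose each head approves a nonempty set of actions. A *cover* is a set of actions containing an approved action of every head. Heads that take the same action form a *cluster*. When every head takes an approved action, the least possible number of clusters is the size of a minimum cover.

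### 2.3 Earlier bounds and ensemble algorithms

Let $\mathcal J_t(s)$ be the family of clusters at state $s$ and step $t$. Theorem 4.1 of [1] asserts that

$$E[\mathrm{Regret}_t(s)]\le\sum_{J\in\mathcal J_t(s)}\sum_{a\in A}|J|\,\Delta_{s,a}\,e^{-|J|\Delta_{s,a}^2/2}.\tag{2}$$

Theorem 3.2 of [1] asserts that each head converges to $Q^*$, without a rate.

Rates are known for particular members of the class. Greedy heads perform value iteration, where the standard contraction argument bounds the gap of the chosen action by $2\gamma^t$. Modified policy iteration with two backups per policy is another member. Its $k$-th policy loses at most $2H\gamma^k\|V^*-V_0\|$ ([7]; see [8, Theorem 1]). For initial values in $[0,1]$, our bound reduces the worst-case prefactor from order $H$ to order $\sqrt H$ (Appendix B). Recent work on ensemble exploration [5, 6] bounds a different quantity, the reward lost while collecting data, and is not comparable with ours.

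We borrow several ideas. The inequality $Q_{t+1}\ge Q_t-\gamma^t$ below is a form of the residual bound in [7]. Chains that mislead one state per step appear in [9, Example 6.4] and [8], and oscillating values that mislead an outdated policy appear in [10]. Acting or forming targets with the ensemble mean is established practice [11, 12]. Representing each voter by her favourite committee member is due to Chamberlin and Courant [13], whose rule is applied to ensembles in [4].

## 3 Convergence rate of the Swarm RL class

Let $g_t^{(i)}(s)$ maximize $Q_t^{(i)}(s,\cdot)$. For $t\ge1$, head $i$ approves the actions

$$\mathcal A_t^{(i)}(s)=\{a:Q_t^{(i)}(s,a)\ge Q_t^{(i)}(s,g_{t-1}^{(i)}(s))\}.\tag{3}$$

A *Swarm RL algorithm* [1] takes $\pi_0^{(i)}=g_0^{(i)}$, chooses $\pi_t^{(i)}(s)\in\mathcal A_t^{(i)}(s)$ afterwards, and updates

$$Q_{t+1}^{(i)}=R+\gamma PU_t^{(i)},\qquad U_t^{(i)}(s)=Q_t^{(i)}(s,\pi_t^{(i)}(s)).\tag{4}$$

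We allow the choices to be randomized and to depend on the whole history, and even on $M$. All iterates stay in $[0,1]$.

The rate is governed by the sequence

$$u_0=u_1=1,\qquad u_t=\gamma u_{t-2}+\min\{1-\gamma,\gamma^{t-1}\}.\tag{5}$$

Explicitly, $u_t=\gamma^k+\sum_{j=1}^k\gamma^{t-j}$ with $k=\lfloor\max\{t-m,0\}/2\rfloor$.

**Theorem 3.1.** *For every Swarm RL algorithm, head $i$ and step $t\ge0$,*

$$\|Q_{t+1}^{(i)}-Q^*\|\le\gamma u_t,\qquad \|V^*-V^{\pi_t^{(i)}}\|\le u_t+H\gamma^t.$$

*The first inequality can be an equality at any given $t$. Both norms are at most $2\sqrt{H\gamma^{t-3}}$.*

This also completes the convergence argument of [1]. That argument deduces the existence of a limit from each update being a contraction, which does not suffice when the operator changes with time.

## 4 Regret bounds and minimum covers

The proof of (2) applies Hoeffding's inequality to each cluster as though it were fixed in advance. The clusters, however, are selected using the variables being summed, and the conclusion fails.

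**Proposition 4.1.** *For $K\ge12$, there is a prior under which every Swarm RL algorithm violates (2), although the heads are independent and distributed as $Q^*$.*

A *minimum-cover rule* is a Swarm RL algorithm that uses the least possible number of clusters at every state and every step $t\ge1$. This is Optimal Swarm RL with arbitrary tie-breaking. The *first-index rule* is the version that selects the lexicographically first minimum cover and resolves all other ties by the smallest action index.

Our main theorem is stated in terms of

$$\rho_t=\min\{1,u_t+\gamma^t\}.$$

We have $\rho_t=1$ for $t\le m+1$, and $\sqrt{H\gamma^{t+1}}\le\rho_t\le2\sqrt{H\gamma^{t-3}}$ for $t\ge m$.

**Theorem 4.2 (Exact regret of Swarm RL).** *Under every Swarm RL algorithm, each action chosen at step $t$ has gap at most $\rho_t$. Consequently, for all states and state sequences,*

$$\mathrm{Regret}_t(s)\le K\rho_t,\qquad \sum_{t\ge0}\mathrm{Regret}_t(s_t)\le K\sum_{t\ge0}\rho_t,\tag{6}$$

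*where $\left|\sum_t\rho_t-(m+3H)\right|\le1$.*

*Both bounds are exact. For every $K$, $\gamma$ and $N$, there is a deterministic three-action instance with states $x_0,\dots,x_N$ on which the first-index rule has $\mathrm{Regret}_t(x_t)=K\rho_t$ for all $t\le N$.*

For a fixed MDP, (2) therefore becomes true if its exponential factor is replaced by $\mathbf 1\{\Delta_{s,a}\le\rho_t\}$. The regret is zero once $\rho_t$ falls below the smallest positive gap.

The theorem also shows that one implementation of Optimal Swarm RL is a worst member of the class. To see how much better tie-breaking can do, call an action *dominated* if some other action has strictly higher value for every head. The *pruned rule* deletes dominated actions, finds a minimum cover among the rest, and gives each head its highest-valued member of that cover. Define

$$\sigma_0=1,\qquad \sigma_t=\gamma\sigma_{t-1}+\min\{1-\gamma,\gamma^t\}.\tag{7}$$

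Thus $\sigma_t=1$ for $t\le m$, and $\sigma_t=\gamma^{t-m}+(t-m)\gamma^t$ for $t\ge m$. Its sum lies in $[m+2H-1,\,m+2H]$.

**Theorem 4.3 (Regret of minimum covers).**

*(a) The pruned rule is a minimum-cover rule and satisfies $\mathrm{Regret}_t(s)\le K\sigma_t$.*

*(b) Let $K\ge2$. For every $N\ge1$ and $\eta>0$, there is an instance with states $s_0,\dots,s_N$ on which every minimum-cover rule has $\mathrm{Regret}_t(s_t)\ge(K-1)\sigma_t-\eta$ for all $t\le N$.*

Careful tie-breaking thus improves the exponential rate from $\gamma^{t/2}$ to $\gamma^t$. For $t\ge m$, no tie-breaking removes the prefactor, which has order $H+t-m$.

## 5 Anchored Swarm RL algorithm

We reserve one seat on the committee for the action with the highest mean value, which we call the *anchor*.

**Algorithm 1** Anchored action selection at state $s$ and step $t\ge1$

1. Form the approved sets (3).
2. Choose an anchor $\bar a\in\arg\max_a\sum_iQ_t^{(i)}(s,a)$.
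3. Assign $\bar a$ to every head that approves it.
4. Find a minimum cover of the remaining heads, and assign each of them an approved member.

A head that rejects the anchor values all its approved actions more highly than the anchor. So no head backs up less than its own value of the anchor. This is the only property that the regret analysis needs.

**Theorem 5.1 (Minimax optimality).**

*(a) At each step $t\ge1$, Anchored Swarm RL uses at most one cluster more than the minimum for its current approved sets. For all $t\ge0$,*

$$\mathrm{Regret}_t(s)\le K\mu_t,\qquad \mu_t=\min\{1,2\gamma^t\},$$

*and $\left|\sum_t\mu_t-(1+\ln2)H\right|\le2$.*

*(b) For every $N$ and $\eta>0$, there is an instance with states $x_0,\dots,x_N$ on which every Swarm RL algorithm has $\mathrm{Regret}_t(x_t)\ge K\mu_t-\eta$ for all $t\le N$.*

Greedy heads also attain the minimax value, but they may use $\min\{K,|A|\}$ clusters where one would suffice. The anchor attains it with at most one excess cluster, and Theorem 4.3(b) shows that this excess cannot be eliminated. The regret bound is unchanged if step 4 uses an approximate cover, so it can be achieved in polynomial time.

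The analysis extends to sampled and asynchronous learning. Replace the update in (4) by

$$Q_{t+1}^{(i)}=(1-\alpha_t)Q_t^{(i)}+\alpha_t\bigl(R+\gamma\widehat P_tU_t^{(i)}\bigr).\tag{8}$$

Here the step sizes $\alpha_t(s,a)\in[0,1]$ and the transition kernels $\widehat P_t$ are arbitrary but shared by the heads. A sampled transition corresponds to a point mass. Let $Q_t^-$ and $Q_t^+$ be ordinary Q-learning iterates with the same $\alpha_t$ and $\widehat P_t$, started from $0$ and $1$ respectively.

**Theorem 5.2.** *Under (8), on every run, Anchored Swarm RL satisfies*

$$\mathrm{Regret}_t(s)\le K\bigl(\|Q_t^--Q^*\|+\|Q_t^+-Q^*\|\bigr).$$

*This remains true if $g_{t-1}^{(i)}(s)$ in (3) is replaced by any action, such as the greedy action of an arbitrarily old table.*

Sup-norm guarantees for Q-learning therefore transfer directly. For example, suppose each step draws an independent transition for every state-action pair. In our normalization, Li et al. [14, Theorem 2] give universal constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $0<\varepsilon\le1/H$ and $0<\delta<1$, and suppose

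$$N\ge CH^2\varepsilon^{-2}\log^4N\,\log(|S||A|N/\delta).$$

Then Q-learning with step size $(1+cN/(H\log^3N))^{-1}$, started in $[0,1]$, has error at most $\varepsilon$ at step $N$ with probability at least $1-\delta$. Under the same conditions, Theorem 5.2 gives $\max_s\mathrm{Regret}_N(s)\le2K\varepsilon$ with probability at least $1-2\delta$.

## 6 A toy problem and results

The instances above grow with $N$ and charge regret at a different state in each step. The leading term of the net regret already appears at one state of a small MDP.

**Proposition 6.1.** *Let $K\ge2$ and $H>3$. There is a deterministic instance with eight states and four actions, and a state $x_1$, such that every minimum-cover rule has a single cluster at $x_1$ and*

$$\mathrm{Regret}_t(x_1)=K\quad\text{whenever }\gamma^t>3(1-\gamma).$$

*Its net regret at $x_1$ is at least $K(H-1)\ln(H/3)$.*

At $\gamma=0.99$, every version of Optimal Swarm RL has net regret at least $349K$ on this instance. Anchored and greedy heads have net regret below $172K$ on every instance. The example also refutes (2) for a fixed MDP: its right side is $3Ke^{-K/2}$, which is less than $K$ for $K\ge3$.

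| Rule | Excess clusters | Step regret | Net regret |
|---|---|---|---|
| First-index rule (worst in the class) | $0$ | $K\rho_t$ | $K(m+3H+O(1))$ |
| Best minimum-cover rule | $0$ | between $(K-1)\sigma_t$ and $K\sigma_t$ | $(1+o(1))KH\ln H$ |
| Anchored Swarm RL (best in the class) | at most $1$ | $K\mu_t$ | $K((1+\ln2)H+O(1))$ |

Table 1: Worst-case regret for $K\ge2$ under the update (4).

## 7 Concluding remarks

We obtained the exact worst-case and minimax regret of Swarm RL, at each step and in total. Insisting on the fewest clusters costs a factor of order $\ln H$ in worst-case net regret. A committee with one more seat, given to the action preferred by the ensemble mean, is minimax optimal. These results concern tabular updates and the ensemble regret (1). They do not address function approximation or the efficiency of exploration.

# APPENDICES

## A Theoretical results

We omit the head index when treating one head.

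**Lemma A.1.** *For $t\ge m$,*

$$\sqrt{H\gamma^{t+1}}\le\rho_t\le u_t+H\gamma^t\le2\sqrt{H\gamma^{t-3}}.$$

*The sums of $\rho_t$, $\sigma_t$ and $\mu_t$ satisfy the estimates in Sections 4 and 5.*

*Proof.* The recursions give $u_t,\sigma_t\le1$. The minimum in (5) equals $1-\gamma$ for $t\le m+1$ and $\gamma^{t-1}$ afterwards. The minimum in (7) switches after $t=m$. Both closed forms follow by induction.

The definition of $m$ gives $1\le H\gamma^m<1/\gamma$. Hence, for $k=\lfloor(t-m)/2\rfloor$,

$$\sqrt{H\gamma^{t+1}}\le\gamma^k\le\sqrt{H\gamma^{t-1}}.$$

Since $t-k\ge m+k$, we also have

$$\gamma^k\le\rho_t\le u_t+H\gamma^t=\gamma^k+H\gamma^{t-k}\le2\gamma^{k-1}.$$

This proves the first claim.

Summing (5) shows that $\Sigma=\sum_{t\ge m}u_t$ satisfies $\Sigma=2+\gamma\Sigma+H\gamma^{m+1}$. Summing (7) gives the same equation for $\sum_{t\ge m}\sigma_t$, with $1$ in place of $2$. Thus

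$$\sum_tu_t=m+2H+H^2\gamma^{m+1},\qquad \sum_t\sigma_t=m+H+H^2\gamma^{m+1},$$

where $H-1\le H^2\gamma^{m+1}<H$. Also, $0\le\sum_t(\rho_t-u_t)\le H\gamma^{m+2}<1$.

Finally, $\sum_t\mu_t$ lies between $I$ and $I+1$, where $I=\int_0^\infty\min\{1,2\gamma^x\}\,dx=(1+\ln2)/\ln(1/\gamma)$. Now use $H-1\le1/\ln(1/\gamma)\le H$. □

**Lemma A.2.** *Every head satisfies, for $t\ge0$,*

$$\text{(i) }Q_t\le Q^*+\gamma^t,\qquad \text{(ii) }Q_{t+1}\ge Q_t-\gamma^t,\qquad \text{(iii) }U_{t+1}\ge\max_aQ_t(\cdot,a)-\gamma^t.$$

*Proof.* Statements (i) and (ii) hold at $t=0$ because all values lie in $[0,1]$. Statement (i) at $t$ gives $U_t\le V^*+\gamma^t$, and (4) then gives (i) at $t+1$.

If (ii) holds at $t$, then by (3),

$$U_{t+1}(s)\ge Q_{t+1}(s,g_t(s))\ge\max_aQ_t(s,a)-\gamma^t.$$

This is (iii). In particular $U_{t+1}\ge U_t-\gamma^t$, and (4) gives (ii) at $t+1$. □

**Theorem A.3.** *The upper bounds in Theorems 3.1 and 4.2 hold.*

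*Proof.* We show by induction that

$$U_t\ge V^*-u_t.\tag{9}$$

For $t\le m+1$ this is trivial, as $u_t=1$. For $t\ge m+2$, the hypothesis at $t-2$ gives $Q_{t-1}\ge Q^*-\gamma u_{t-2}$. Lemma A.2(iii) then gives

$$U_t\ge V^*-\gamma u_{t-2}-\gamma^{t-1}=V^*-u_t.$$

For $a=\pi_t(s)$, inequality (9) and Lemma A.2(i) give

$$\Delta_{s,a}=\bigl(V^*(s)-U_t(s)\bigr)+\bigl(Q_t(s,a)-Q^*(s,a)\bigr)\le u_t+\gamma^t.\tag{10}$$

Gaps are at most $1$, so (6) follows. The same two facts give $-\gamma u_t\le Q_{t+1}-Q^*\le\gamma^{t+1}\le\gamma u_t$.

For the policy loss, let $\mathcal T^\pi$ be the evaluation operator of $\pi=\pi_t$ on Q-functions. By Lemma A.2(ii), $\mathcal T^\pi Q_t=Q_{t+1}\ge Q_t-\gamma^t$. Iterating this monotone operator gives

$$(\mathcal T^\pi)^nQ_t\ge Q_t-\gamma^t(1+\dots+\gamma^{n-1}).$$

Letting $n\to\infty$ yields $Q^\pi\ge Q_t-H\gamma^t$. By (9), $V^\pi\ge V^*-u_t-H\gamma^t$.

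The square-root bound follows from Lemma A.1 for $t\ge m$. For $t<m$ it exceeds $1$ and holds trivially. □

The lower bounds use actions whose estimated values can be prescribed in advance.

**Lemma A.4 (Programmed actions).** *Let $n\ge1$ and $y\in[0,1]$. For $i\in\mathcal K$ and $1\le\tau\le n$, let*

$$y\le q_\tau^{(i)}\le\min\{1,y+\gamma^\tau\}.$$

*One can attach a deterministic path of new states to a pair $(s,a)$ so that $Q^*(s,a)=y$ and, under every Swarm RL algorithm, $Q_\tau^{(i)}(s,a)=q_\tau^{(i)}$ for $1\le\tau\le n$. The values $Q_0^{(i)}(s,a)$ remain free.*

*Proof.* Put $Y_l=\min\{y,1-\gamma^l\}$ and $r_l=(Y_{l+1}-Y_l)/\gamma^l\in[0,1-\gamma]$. Add states $z_1,\dots,z_n$, at each of which all actions are identical. The pair $(s,a)$ pays $r_0$ and leads to $z_1$. For $l<n$, state $z_l$ pays $r_l$ and leads to $z_{l+1}$. State $z_n$ is absorbing and pays $(1-\gamma)(y-Y_n)/\gamma^n\in[0,1-\gamma]$. The discounted return is $y$.

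Set $Q_0^{(i)}(z_\tau,\cdot)=(q_\tau^{(i)}-Y_\tau)/\gamma^\tau$. This lies in $[0,1]$, because $Y_\tau\le y$ and $Y_\tau+\gamma^\tau=\min\{1,y+\gamma^\tau\}$. Unrolling (4) gives

$$Q_\tau^{(i)}(s,a)=Y_\tau+\gamma^\tau Q_0^{(i)}(z_\tau,\cdot)=q_\tau^{(i)}.\qquad\square$$

We say that such an action has *true value* $y$ and *displays* $q_\tau^{(i)}$. A *goal* is an absorbing state with reward $1-\gamma$, and a *sink* is an absorbing state with reward $0$. Unspecified rewards and initial values are zero.

**Theorem A.5.** *The equality statements in Theorems 3.1 and 4.2 hold.*

*Proof.* Initialize all heads identically, and put $y_n=1-u_n$. At $x_n$, action 3 pays $1-\gamma$ and leads to $x_{n-2}$, or to a goal if $n\le1$. Hence $V^*(x_n)=1$. At $x_0$, actions 1 and 2 lead to a sink. For $n\ge1$, program them through step $n$:

- Action 1 has true value $1-\rho_n=\max\{0,y_n-\gamma^n\}$ and always displays $y_n$.
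- Action 2 has true value $y_n$. It displays $y_n+\gamma^{n-1}$ at step $n-1$ and $y_n$ at the other steps. For $n=1$, we set $Q_0(x_1,2)=1$.

Lemma A.4 applies because $\gamma^{n-1}\le u_n\le1$.

We claim that $\pi_n(x_n)=1$ and $U_n(x_n)=y_n$. At $n=0$, all three values are zero and action 1 is selected.

For $n\ge1$, consider $x_n$ at step $n-1$. Actions 1 and 2 have values $y_n$ and $y_n+\gamma^{n-1}$. Action 3 has value $0$ if $n=1$. If $n\ge2$, induction and (5) show that its value is

$$1-\gamma u_{n-2}\le y_n+\gamma^{n-1}.$$

Thus $g_{n-1}(x_n)=2$. At step $n$, actions 1 and 2 both have value $y_n$. Every head therefore approves action 1, and $\{1\}$ is the first minimum cover. This proves the claim.

The selected action has gap $\rho_n$. For $n\le N-2$, we also have $Q^*(x_{n+2},3)-Q_{n+1}(x_{n+2},3)=\gamma u_n$. □

**Theorem A.6.** *The pruned rule is a minimum-cover rule with regret at most $K\sigma_t$ (Theorem 4.3(a)).*

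*Proof.* Replacing a member of a cover by an action that dominates it preserves the cover. Repeated replacement terminates, so pruning does not increase the minimum size. Each head approves some member of a cover, and hence approves its highest-valued member. The rule is therefore a minimum-cover rule.

Let $C_t(s)$ be the selected cover, with $C_0(s)=A$. Then $U_t^{(i)}(s)=\max_{a\in C_t(s)}Q_t^{(i)}(s,a)$. All heads maximize over the same set, so induction on (4) gives

$$\|Q_t^{(i)}-Q_t^{(j)}\|\le\gamma^t.\tag{11}$$

We prove by induction that $U_t^{(i)}\ge V^*-\sigma_t$ for all $i$, and that each member of $C_t(s)$ has gap at most $\sigma_t$. Both statements are trivial for $t\le m$.

Let $t>m$, let $c\in C_t(s)$, and let $a^*$ be optimal at $s$. Since $a^*$ does not dominate $c$, some head $j$ has

$$Q_t^{(j)}(s,c)\ge Q_t^{(j)}(s,a^*)\ge V^*(s)-\gamma\sigma_{t-1}.$$

By Lemma A.2(i) and (11), $Q^*(s,c)$ and every $Q_t^{(i)}(s,c)$ are at least $Q_t^{(j)}(s,c)-\gamma^t$. This is at least $V^*(s)-\sigma_t$, which proves both statements. □

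**Theorem A.7.** *Every minimum-cover rule obeys the lower bound in Theorem 4.3(b).*

*Proof.* Fix $\lambda\in(0,1)$, and put

$$\theta_n=\lambda\min\{1-\gamma,\gamma^n\},\qquad \epsilon=(1-\lambda)\gamma^N/N.$$

Starting from $w_0^{(i)}=0$, define for $1\le n\le N$

$$p_n^{(i)}=1-\gamma+\gamma w_{n-1}^{(i)},\qquad \ell_n\in\arg\min_ip_n^{(i)},$$

$$w_n^{(i)}=p_n^{(i)}+\epsilon-\theta_n\mathbf 1\{i\ne\ell_n\},\qquad y_n=p_n^{(\ell_n)}+\epsilon-\theta_n.$$

Head $\ell_n$ will impose its choice at state $x_n$.

*Ranges.* We claim that

$$\max_ip_n^{(i)}-\min_ip_n^{(i)}\le\theta_n,\qquad w_n^{(i)}\in[y_n,y_n+\theta_n].\tag{12}$$

The first statement holds at $n=1$, and it implies the second by the choice of $\ell_n$. The second implies the first at $n+1$, since $\gamma\theta_n\le\theta_{n+1}$. This proves (12).

We also have $p_n^{(i)}\ge1-\gamma>\theta_n$, $w_n^{(i)}>0$ and $\theta_n+\epsilon\le\gamma^n$. A further induction gives $w_n^{(i)}\le p_n^{(i)}+\epsilon\le1-\gamma^n+n\epsilon\le1$.

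*The instance.* Let $x_0$ be a goal. For $1\le n\le N$, state $x_n$ has the following actions. The last two kinds are programmed through step $n$.

- Action $a$ pays $1-\gamma$ and leads to $x_{n-1}$.
- Action $c$ has true value $y_n$ and displays $w_n^{(i)}$ to head $i$. We also set $Q_0^{(i)}(x_n,c)=w_n^{(i)}$.
- For $j\in\mathcal K$ and $e\in\{0,1\}$, action $b_{j,e}$ has true value $p_n^{(j)}-\theta_n$. If $j\ne\ell_n$, it displays $p_n^{(j)}+\epsilon$ to head $j$ at steps of parity $e$. In all other cases it displays its true value.

The ranges above verify the hypotheses of Lemma A.4. Following $a$ shows that $V^*(x_n)=1$.

*The decisions are forced.* We show by induction on $n$ that $U_\tau^{(i)}(x_n)=w_n^{(i)}$ for $0\le\tau\le n$, with all heads taking $c$ when $n\ge1$. The case $n=0$ is immediate.

Let $n\ge1$. At $\tau=0$, action $c$ is uniquely greedy for every head. For $1\le\tau\le n$, the induction hypothesis gives $Q_\tau^{(i)}(x_n,a)=p_n^{(i)}$. By (12), the true value of each $b_{j,e}$ is at most $p_n^{(i)}$. Consider two cases.

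*Case 1: $i=\ell_n$.* Action $c$ displays $p_n^{(i)}+\epsilon$, so it is uniquely greedy at every step through $n$. This head approves only $c$.

*Case 2: $i\ne\ell_n$.* At step 1 the head approves $c$, its previous greedy action. At each step $1\le\tau<n$, its unique greedy action is $b_{i,\tau\bmod2}$. At step $\tau+1$, that action displays $p_n^{(i)}-\theta_n<w_n^{(i)}$. So the head approves $c$ at all steps $1,\dots,n$.

Hence $\{c\}$ is the unique minimum cover at these steps, which completes the induction.

*The regret.* Let $\bar w_n$ be the mean of the $w_n^{(i)}$. Then

$$1-\bar w_n=\gamma(1-\bar w_{n-1})+(1-1/K)\theta_n-\epsilon.$$

Comparison with (7) gives $1-\bar w_n\ge\lambda(1-1/K)\sigma_n-n\epsilon$. Since $y_n\le\bar w_n$ by (12),

$$\mathrm{Regret}_n(x_n)=K(1-y_n)\ge\lambda(K-1)\sigma_n-KN\epsilon.$$

Take $s_n=x_n$ for $n\ge1$, with $\lambda$ sufficiently close to $1$. For step 0, add a state $s_0$ where $a$ pays $1-\gamma$ and leads to the goal, all other actions lead to a sink, and only $c$ has positive initial value. Then $\mathrm{Regret}_0(s_0)=K$. □

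**Theorem A.8.** *Theorems 5.1 and 5.2 hold.*

*Proof.* Let bars denote averages over heads. Whatever threshold actions are used in (3), Algorithm 1 ensures $U_t^{(i)}(s)\ge Q_t^{(i)}(s,\bar a)$. Averaging gives

$$\bar U_t(s)\ge\max_a\bar Q_t(s,a).\tag{13}$$

Greedy heads also satisfy (13), so it holds at $t=0$.

The Q-learning map

$$F_tQ=(1-\alpha_t)Q+\alpha_t\bigl(R+\gamma\widehat P_t\max_aQ(\cdot,a)\bigr)$$

is monotone. Each head satisfies $Q_{t+1}^{(i)}\le F_tQ_t^{(i)}$. Averaging (8) and applying (13) gives $\bar Q_{t+1}\ge F_t\bar Q_t$. By induction,

$$Q_t^{(i)}\le Q_t^+,\qquad \bar Q_t\ge Q_t^-.$$

Summing the identity in (10) over heads yields

$$\mathrm{Regret}_t(s)=K\bigl(V^*(s)-\bar U_t(s)\bigr)+\sum_i(Q_t^{(i)}-Q^*)(s,\pi_t^{(i)}(s)).$$

The first term is at most $K\|Q_t^--Q^*\|$ by (13). The second is at most $K\|Q_t^+-Q^*\|$. This proves Theorem 5.2.

Under (4), both comparison sequences are value iteration, so both norms are at most $\gamma^t$. Since regret is also at most $K$, it is at most $K\mu_t$. A cover of all heads also covers those remaining in step 4, which gives the bound on clusters. With Lemma A.1, this proves Theorem 5.1(a).

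For part (b), fix $0<\epsilon\le\min\{\mu_N,\eta/K\}$ and initialize all heads identically. At $x_n$, action 1 pays $1-\gamma$ and leads to a goal. Its true value is $1$, and its value at step $\tau$ is $1-\gamma^\tau$. Program action 2 through step $\max\{n,1\}$, with true value $y_n=1-\mu_n+\epsilon$, initial value $1$, and displayed values $\min\{1,y_n+\gamma^\tau\}$.

For $\tau\le n$,

$$y_n+\gamma^\tau\ge1-2\gamma^n+\epsilon+\gamma^\tau>1-\gamma^\tau.$$

Action 2 is therefore uniquely greedy at all steps through $n$, and every Swarm RL algorithm must select it at those steps. Its gap is $\mu_n-\epsilon$. □

**Proposition A.9.** *Inequality (2) fails as stated in Proposition 4.1.*

*Proof.* At state $s$, one of two actions pays $1-\gamma$ and leads to a goal, and the other leads to a sink. The prior chooses the good action uniformly. Draw the initial tables independently from the prior law of $Q^*$, and independently of $M$.

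Both prior-averaged gaps equal $1/2$. The expected regret at step 0 is $K/2$, whether gaps are averaged or realized. There are at most two clusters, so the right side of (2), with the averaged gaps of [1], is

$$\sum_J|J|e^{-|J|/8}\le16/e<6\le K/2.\qquad\square$$

### A.1 Open questions

**The exact value for minimum covers.** Theorem 4.3 leaves a gap of one head's regret. We do not know the exact minimax value among minimum-cover rules for general $K$ and $t$.

**Evaluation by a target network.** Theorem 5.2 permits stale threshold actions. The DQN algorithm of [1] also evaluates the selected action with a stale network, and our theorem does not cover that modification.

## B Containment results for Swarm RL

Greedy actions always belong to (3). This is how [1] places the idealized updates of Bootstrapped Q-learning and Q-Ensemble Voting in the class. Greedy heads satisfy (13), so the regret bounds of Section 5 apply to them.

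Choosing $\pi_t=g_t$ at even steps and $\pi_t=g_{t-1}$ at odd steps also satisfies (3). With $Q_0=R+\gamma PV_0$, this is modified policy iteration with two backups per policy, and its $k$-th policy is $\pi_{2k-2}$. For $0\le V_0\le1$, Theorem 3.1 bounds the loss of that policy by $2\sqrt H\,\gamma^{k-5/2}$. The earlier bound $2H\gamma^k\|V^*-V_0\|$ remains better when the initial error is sufficiently small.

## C Technical appendix

### C.1 Formulation of the toy MDP

The states are $x_j,z_j,v_{j,0},v_{j,1}$ for $j=1,2$. At $x_j$:

- action $a$ pays $1-\gamma$ and leads to $x_{3-j}$;
- action $c$ leads to the sink $z_j$;
- action $b_e$ leads to $v_{j,e}$, for $e=0,1$.

Every action at $v_{j,e}$ leads to $v_{j,1-e}$. All other rewards are zero. Hence $a$ is optimal at $x_j$, and the other three actions have gap $1$.

There are two types of head, with at least one head of each type. A head of type $j$ has initial value

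- $2/3$ at $(x_j,c)$ and at all actions of $z_j$;
- $1/3$ at $(x_{3-j},c)$ and at all actions of $z_{3-j}$;
- $1$ at all actions of $v_{3-j,0}$;
- $0$ elsewhere.

### C.2 Proof of Proposition 6.1

We show by induction that all heads take $c$ at both $x_1$ and $x_2$ while $\gamma^t>3(1-\gamma)$. At $t=0$, action $c$ is uniquely greedy. If the claim holds before step $t\ge1$, the values at $x_j$ at step $t$ are as follows.

| Head type | $a$ | $c$ | $b_e$ |
|---|---|---|---|
| $j$ | $1-\gamma+\gamma^t/3$ | $2\gamma^t/3$ | $0$ |
| $3-j$ | $1-\gamma+2\gamma^t/3$ | $\gamma^t/3$ | $\gamma^t\mathbf 1\{e+t\text{ is odd}\}$ |

Since $1-\gamma<\gamma^t/3$, action $c$ is uniquely greedy for type $j$ at steps $t-1$ and $t$. These heads approve only $c$.

For type $3-j$, the previous greedy action is $c$ if $t=1$. If $t\ge2$, it is the action $b_e$ that had value $\gamma^{t-1}$ and now has value $0$. In either case these heads approve $c$.

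Thus $\{c\}$ is the unique minimum cover, and the regret is $K$. The number of integers $t\ge0$ with $\gamma^t>3(1-\gamma)$ is at least $\ln(H/3)/\ln(1/\gamma)\ge(H-1)\ln(H/3)$. □
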